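\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bW}{\mathbf{W}}

\begin{document}

\title{A Short Convergence Proof for Decentralized Nonconvex Composite
Federated Learning with Gradient Tracking and Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized federated learning trains a model over a network of clients with no server.
For nonconvex losses with a weakly convex regularizer, Zhou et al.\ proved a convergence theorem for DEPOSITUM, a proximal gradient-tracking method with local updates and Polyak or Nesterov momentum.
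We give a short, self-contained proof of that theorem.
Descent is measured at the local models, both kinds of momentum are written as one average of delayed gradients, and both consensus errors are bounded by one scalar recursion.
The proof covers the full parameter range of the original theorem and gives smaller constants.
Under the linear-speedup schedule, it lowers the network coefficient from order $T_0^4/(1-\lambda)^4$ to order $T_0^2/(1-\lambda)^2$, where $T_0$ is the communication period and $1-\lambda$ is the spectral gap.
\end{abstract}

\begin{IEEEkeywords}
Decentralized federated learning, Weakly convex regularization, Gradient tracking, Momentum, Convergence analysis
\end{IEEEkeywords}

\section{Introduction}
In federated learning, $n$ clients fit one model to data that stay on their own devices.
In the decentralized form there is no server.
A client talks only to its neighbors in a graph, and it may take several steps alone between two exchanges.
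If the model should also be sparse or satisfy constraints, training leads to the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^d}\ \phi(x)=f(x)+\beta h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
with smooth nonconvex losses $f_i$, a weakly convex regularizer $h$, and a weight $\beta>0$.

Zhou, Shi, Li, Zhong, Wen, and Cao \cite{zhou} introduced DEPOSITUM for this problem.
Their main result \cite[Theorem 1]{zhou} bounds its averaged stationarity measure for two kinds of momentum and every communication period, with no restriction on data heterogeneity.
This paper gives a simpler proof of that result.

\noindent\textbf{Related Work.}
The proof in \cite{zhou} is the only one of this theorem that we know.
Like the analysis of ProxGT \cite{xin}, it follows the objective at the average model.
Other decentralized stochastic proximal methods have been analyzed through a merit function \cite{xiao}, the Moreau envelope \cite{yan}, and the normal map \cite{huang}.
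These methods communicate at every iteration.
The case of one client with Polyak momentum is treated in \cite{gao}.

The work closest to our descent argument is that of Chen, Cao, and Scutari \cite{chen}, which builds on \cite{sun}.
They use the potential $\sum_i\phi(x_i)$ and control mixing by a Jensen-type inequality, for exact gradients, a convex regularizer, and no local updates.
We borrow this potential and their splitting of the gradient error.
Comparing an inexact proximal step with the exact one is a device from \cite{reddi}, and for $h=0$ our inequality \eqref{eq:onestep} is \cite[Lemma 2]{page}.

The other tools also have precedents.
Momentum is unrolled into a bias part and a noise part in \cite{liu,cutkosky}, and \cite{qhm} views Nesterov momentum as a mixture of Polyak momentum and the current gradient.
Bounding norms of whole sequences, after unrolling over one communication window, comes from the small-gain analysis of Nedi\'c, Olshevsky, and Shi \cite{diging}.
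The plan of absorbing the accumulated errors into the descent term is kept from \cite{zhou}.

\noindent\textbf{Contributions.}
We combine these tools to remove most of the work from the original proof.
\begin{itemize}
\item The descent step reduces to a single-client inequality and Jensen's inequality.
The exact proximal-gradient mapping appears directly, so no conversion from a surrogate mapping is needed.
\item In \cite{zhou}, two momentum bounds are derived separately for each of two variants.
Here all four follow from one representation of momentum as an average with nonincreasing weights.
\item In \cite{zhou}, two consensus bounds are derived separately for $\lambda=0$ and $\lambda>0$, using tuned Young inequalities and double sums.
Here one recursion, unrolled for one period, replaces all four derivations.
\end{itemize}
The outcome is Theorem \ref{thm:sharp}.
It implies the theorem of \cite{zhou}, which we restate in full as Theorem \ref{thm:original}.
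No lemma of \cite{zhou} is used.

\noindent\textbf{Notation.}
Bold letters denote stacked vectors $\bu=[u_1;\ldots;u_n]\in\mathbb{R}^{nd}$, with mean $\bar u=\frac1n\sum_iu_i$.
The orthogonal projection $\bJ$ maps $\bu$ to $[\bar u;\ldots;\bar u]$, and $\bu_\perp=\bu-\bJ\bu$.
In the Euclidean norm,
\begin{equation}\label{eq:pairs}
\|\bu_\perp\|^2=\frac1{2n}\sum_{i,j}\|u_i-u_j\|^2 .
\end{equation}
We write $\nabla\mathbf f(\bx)=[\nabla f_1(x_1);\ldots;\nabla f_n(x_n)]$ and denote its mean by $\overline{\nabla\mathbf f}(\bx)$.

Fix a horizon $T\geqslant0$ and put $N=T+1$.
For a sequence of random vectors or scalars with running index $t$, let
\[
\|\bu^t\|_T=\Big(\frac1{nN}\sum_{t=0}^T\mathbb E\|\bu^t\|^2\Big)^{1/2}.
\]
This is an $L^2$ norm, so it obeys the triangle inequality.
Delaying a sequence that starts from zero does not increase it:
\begin{equation}\label{eq:delay}
\|\bu^{t-k}\|_T\leqslant\|\bu^t\|_T\quad\text{for all }k\geqslant0,\qquad\text{if }\bu^t=\mathbf 0\text{ for }t\leqslant0 .
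\end{equation}

\section{Problem Formulation and Preliminaries}
The clients are the vertices of a connected undirected graph.
Client $i$ has the loss $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}[F_i(x,\xi)]$ and can sample from $\mathcal D_i$.

\begin{defn}[Weak Convexity]
Let $\rho\geqslant0$. We call $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ $\rho$-weakly convex when $h+\frac\rho2\|\cdot\|^2$ is convex.
\end{defn}

\noindent\textbf{Proximal Operator.}
A proper, closed, $m$-strongly convex function $Q$ has a unique minimizer $z$, and \cite[Theorem 5.25]{beck}
\begin{equation}\label{eq:growth}
Q(z)\leqslant Q(u)-\frac m2\|u-z\|^2\qquad\text{for all }u .
\end{equation}
Let $h$ be proper, closed, and $\rho$-weakly convex, and let the stepsize $\alpha>0$ satisfy $p\triangleq1-\alpha\beta\rho>0$.
Then
\[
P(v)=\arg\min_u\Big\{\beta h(u)+\frac1{2\alpha}\|u-v\|^2\Big\}
\]
minimizes a $(p/\alpha)$-strongly convex function.
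Adding the two instances of \eqref{eq:growth} that compare $P(v)$ with $P(v')$ gives $p\|P(v)-P(v')\|^2\leqslant\langle P(v)-P(v'),v-v'\rangle$.
Hence
\begin{equation}\label{eq:lip}
p\,\|P(v)-P(v')\|\leqslant\|v-v'\| .
\end{equation}

\section{Algorithm Description}
The following assumptions are those of \cite{zhou}, and they hold throughout.

\begin{assum}
The infimum $\phi^*$ of $\phi$ is finite.
Every $f_i$ has an $L$-Lipschitz gradient on $\mathbb R^d$, with $L>0$.
The function $h$ is proper, closed, and $\rho$-weakly convex.
\end{assum}

\begin{assum}
The matrix $W_n$ is symmetric and doubly stochastic, and its positive entries are exactly those on the diagonal and on the edges of the graph.
In particular, $\lambda\triangleq\|W_n-\frac1n\mathbf 1\mathbf 1^\top\|_2\in[0,1)$.
\end{assum}

\begin{assum}\label{ass:noise}
Given the past, the samples $\xi^t_{i,b}\sim\mathcal D_i$ $(1\leqslant i\leqslant n,\ 1\leqslant b\leqslant B)$ of iteration $t$ are independent.
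For every $x$ and $\xi\sim\mathcal D_i$, the vector $\nabla F_i(x,\xi)$ has mean $\nabla f_i(x)$, and $\mathbb E\|\nabla F_i(x,\xi)-\nabla f_i(x)\|^2\leqslant\sigma^2$.
\end{assum}

Fix a communication period $T_0\geqslant1$ and a momentum parameter $\gamma\in[0,1)$, and put $\theta=1-\gamma$.
Let $(\bW^t,\lambda_t)=(W_n\otimes\mathbf I_d,\lambda)$ if $T_0$ divides the integer $t$, and $(\bW^t,\lambda_t)=(\mathbf I_{nd},1)$ otherwise.
Let $g_i^t=\frac1B\sum_{b=1}^B\nabla F_i(x_i^t,\xi^t_{i,b})$.
DEPOSITUM starts from $x_i^0=x_0$, $\mu_i^0=\nu_i^0=g_i^0$, and $y_i^0=\bar g^0$.
For $t\geqslant0$ it computes
\begin{equation}\label{eq:alg}
\begin{aligned}
z_i^t&=P(x_i^t-\alpha y_i^t),\qquad \bx^{t+1}=\bW^t\bz^t,\\
\bm\mu^{t+1}&=\gamma\bm\mu^t+\theta\bg^{t+1},\qquad
\bm\nu^{t+1}=\begin{cases}\bm\mu^{t+1}&\text{(Polyak)},\\ \gamma\bm\mu^{t+1}+\theta\bg^{t+1}&\text{(Nesterov)},\end{cases}\\
\by^{t+1}&=\bW^t(\by^t+\bm\nu^{t+1}-\bm\nu^t).
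\end{aligned}
\end{equation}
Mixing preserves means and satisfies $\|(\bW^t\bu)_\perp\|\leqslant\lambda_t\|\bu_\perp\|$.
Therefore, for $t\geqslant0$,
\begin{equation}\label{eq:basic}
\bJ\bx^{t+1}=\bJ\bz^t,\qquad \|\bx^{t+1}_\perp\|\leqslant\lambda_t\|\bz^t_\perp\|,\qquad \bJ\by^t=\bJ\bm\nu^t .
\end{equation}
We continue every sequence in \eqref{eq:alg} to $t<0$ by its value at $t=0$.
By the common initialization, $\bx^t_\perp$, $\by^t_\perp$, and $\bz^t_\perp$ vanish for $t\leqslant0$.

\section{Theoretical Analysis}
\begin{defn}[Stationarity Measure \cite{zhou}]
Let $G^\alpha(x)=[x-P(x-\alpha\nabla f(x))]/\alpha$ and $\mathbf G^\alpha(\bx)=[G^\alpha(x_1);\ldots;G^\alpha(x_n)]$.
Set
\[
\mathbf s(\bx,\bar\nu)=\|\mathbf G^\alpha(\bx)\|^2+L^2\|\bx_\perp\|^2+n\|\overline{\nabla\mathbf f}(\bx)-\bar\nu\|^2,
\qquad
S=\frac1{n(T+1)}\sum_{t=0}^T\mathbb E[\mathbf s(\bx^t,\bar\nu^t)] .
\]
\end{defn}

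We bound $S$ through four numbers, which measure the step length, the estimation error, and the two consensus errors:
\[
D=\frac{\|\bz^t-\bx^t\|_T}{\alpha},\qquad
E=\|\bJ(\bm\nu^t-\nabla\mathbf f(\bx^t))\|_T,\qquad
Y=\|\by^t_\perp\|_T,\qquad
Z=\frac{\|\bz^t_\perp\|_T}{\alpha}.
\]
They are finite, because the updates are Lipschitz and the noise has finite variance.
Write
\[
\ell=\alpha L,\qquad \eta=\alpha(L+\beta\rho),\qquad \Delta=\phi(x_0)-\phi^* .
\]
We may assume $\Delta<\infty$, since the bounds on $S$ are trivial otherwise.
By \eqref{eq:basic} and \eqref{eq:delay},
\begin{equation}\label{eq:xperp}
\|\bx^t_\perp\|_T\leqslant\alpha Z,\qquad\text{and hence}\qquad
S\leqslant\|\mathbf G^\alpha(\bx^t)\|_T^2+\ell^2Z^2+E^2 .
\end{equation}
Every statement below holds for both kinds of momentum.

Each client takes an inexact proximal-gradient step on the global objective, and mixing can undo only a small part of the resulting decrease.
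This gives the descent inequality.

\begin{prop}\label{prop:descent}
If $\eta\leqslant1/16$, then
\[
S+D^2\leqslant\frac{3\Delta}{\alpha N}+3E^2+2Y^2+2\eta Z^2 .
\]
\end{prop}

Two lemmas control the errors on the right.
The first concerns momentum and the second concerns mixing.

\begin{lem}\label{lem:momentum}
Define $\sigma_1,\sigma_2\geqslant0$ by $\sigma_1^2=\frac{\sigma^2}{nB}\big(2\theta+\frac1{\theta N}\big)$ and $\sigma_2^2=\frac{16\theta^2\sigma^2}{B}$. Then
\[
E\leqslant\ell\Big(\frac D\theta+2Z\Big)+\sigma_1,\qquad
\|\bm\nu^t-\bm\nu^{t-1}\|_T\leqslant\ell(D+2Z)+\sigma_2 .
\]
\end{lem}

\begin{lem}\label{lem:consensus}
Suppose $p^{T_0}>\lambda$. Put $p_1=p$, $p_2=1$, and $C_j=T_0/(p_j^{T_0}-\lambda)$, so that $C_1\geqslant C_2\geqslant1$. Then
\[
Z\leqslant C_1Y,\qquad Y\leqslant C_2\|\bm\nu^t-\bm\nu^{t-1}\|_T .
\]
\end{lem}

Eliminating $E$, $Y$, and $Z$ leaves a multiple of $D^2$, which the left side of Proposition \ref{prop:descent} absorbs.

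\begin{thm}\label{thm:sharp}
Suppose that
\begin{equation}\label{eq:conditions}
\eta\leqslant\frac1{16},\qquad p^{T_0}>\lambda,\qquad 24\ell\leqslant\theta,\qquad 24(\ell C_1C_2)^2\leqslant1 .
\end{equation}
With $K=12C_2^2(1+2\eta C_1^2)$,
\begin{equation}\label{eq:sharp}
S\leqslant\frac{3\Delta}{\alpha N}+\frac{9\sigma^2}{nB\theta N}+\frac{18\theta\sigma^2}{nB}+\frac{16K\theta^2\sigma^2}{B}.
\end{equation}
\end{thm}

The theorem of \cite{zhou} follows by comparing constants.
It is stated in terms of
\[
\delta_j=\begin{cases}
\lambda(1-\lambda)\big(p_j^2-\lambda^{1/T_0}\big),&0<\lambda<1,\\[2pt]
T_0^{T_0}\,p_j^{2T_0+2}\big/(1+T_0)^{T_0+1},&\lambda=0,
\end{cases}
\qquad j=1,2 .
\]

\begin{thm}[{Zhou et al.\ \cite[Theorem 1]{zhou}}]\label{thm:original}
Suppose that $\alpha\beta\rho\leqslant\frac1{48}$, $\alpha\beta\rho<1-\lambda^{1/(2T_0)}$, and
\begin{equation}\label{eq:stepsize}
8\alpha^2L^2\leqslant\min\Big\{\frac1{32},\ \frac{(1-\gamma)^2}{72},\ \frac{3\delta_1\delta_2}{T_0(11\delta_1+9T_0)}\Big\}.
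\end{equation}
With $M=\dfrac{T_0(11\delta_1+6T_0)}{\delta_1\delta_2-8T_0^2(\alpha L)^2}$,
\begin{equation}\label{eq:original}
S\leqslant\frac{8[\phi(x_0)-\phi^*]}{\alpha(T+1)}+\frac{142\sigma^2}{nB(1-\gamma)(T+1)}
+\frac{2M(1-\gamma)\sigma^2}{B(T+1)}+\frac{355(1-\gamma)\sigma^2}{2nB}+\frac{16M(1-\gamma)^2\sigma^2}{B}.
\end{equation}
\end{thm}

The proofs are in the appendices.
The factor $\eta$ in front of $Z^2$ in Proposition \ref{prop:descent} is a benefit of measuring descent at the local models.
It makes the dependence of $K$ on $C_1$ fade as the stepsize decreases, which has the following consequence.

\begin{cor}\label{cor:rate}
Let $N\geqslant n(1+\beta\rho/L)^2T_0^4/(1-\lambda)^4$, and choose $1-\gamma=\sqrt{n/N}$ and $\alpha=(1-\gamma)/(24L)$.
For every batch size $B$,
\[
S\leqslant\frac{72L\Delta+27\sigma^2/B}{\sqrt{nN}}+\frac{256\,T_0^2}{(1-\lambda)^2}\cdot\frac{n\sigma^2}{BN}.
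\]
\end{cor}

Under the same schedule, the last term of \eqref{eq:original} is $16M\cdot n\sigma^2/(BN)$, and \eqref{eq:compare} below gives $M\geqslant6T_0^4/(1-\lambda)^4$.
Thus the fourth power of $T_0/(1-\lambda)$ is replaced by the square.
We do not claim that this is optimal.
For $T_0=1$, the different algorithms of \cite{huang} have a milder dependence on the spectral gap.

\section{Conclusion}
The convergence theorem for DEPOSITUM follows from a single-client descent inequality, an averaging formula for momentum, and the contraction over one communication period.
The argument retains weakly convex regularizers, both kinds of momentum, and arbitrary communication periods.
It also gives a smaller bound than the original proof.

\appendices

\section{Proof of Proposition \ref{prop:descent}}
\begin{IEEEproof}
\emph{Local step.}
Fix $i$ and $t\geqslant0$, and drop these indices.
Let $e=y-\nabla f(x)$ and
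\[
Q(u)=f(x)+\langle\nabla f(x),u-x\rangle+\beta h(u)+\frac1{2\alpha}\|u-x\|^2 .
\]
The function $Q$ is $(p/\alpha)$-strongly convex, with $Q(x)=\phi(x)$.
Its minimizer is $\hat z=x-\alpha G^\alpha(x)$, while $z$ minimizes $Q+\langle e,\cdot\rangle$.
Smoothness of $f$ and two uses of \eqref{eq:growth} give
\begin{align*}
\phi(z)&\leqslant Q(z)-\frac{1-\ell}{2\alpha}\|z-x\|^2,\\
Q(z)&\leqslant Q(\hat z)+\langle e,\hat z-z\rangle-\frac p{2\alpha}\|\hat z-z\|^2\leqslant Q(\hat z)+\frac\alpha{2p}\|e\|^2,\\
Q(\hat z)&\leqslant\phi(x)-\frac{p\alpha}2\|G^\alpha(x)\|^2 .
\end{align*}
Both $p$ and $1-\ell$ are at least $1-\eta$, so
\begin{equation}\label{eq:onestep}
\phi(z)\leqslant\phi(x)-\frac{(1-\eta)\alpha}2\Big(\|G^\alpha(x)\|^2+\frac{\|z-x\|^2}{\alpha^2}\Big)+\frac{\alpha}{2(1-\eta)}\|e\|^2 .
\end{equation}

\emph{Mixing step.}
The function $\psi=\phi+\frac\eta{2\alpha}\|\cdot\|^2$ is convex and $\bW^t$ is doubly stochastic.
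Jensen's inequality therefore gives $\sum_i\psi(x_i^{t+1})\leqslant\sum_i\psi(z_i^t)$.
Since $\|\bx^{t+1}\|^2\geqslant\|\bJ\bx^{t+1}\|^2=\|\bz^t\|^2-\|\bz^t_\perp\|^2$, this yields
\begin{equation}\label{eq:mixing}
\sum_i\phi(x_i^{t+1})\leqslant\sum_i\phi(z_i^t)+\frac\eta{2\alpha}\|\bz^t_\perp\|^2 .
\end{equation}
Sum \eqref{eq:onestep} over $i$, add \eqref{eq:mixing}, and telescope over $0\leqslant t\leqslant T$ using $\phi\geqslant\phi^*$.
Then take expectations and divide by $(1-\eta)\alpha nN/2$.
As $(1-\eta)^{-1}\leqslant(1-\eta)^{-2}\leqslant4/3$, we obtain
\begin{equation}\label{eq:telescoped}
\|\mathbf G^\alpha(\bx^t)\|_T^2+D^2\leqslant\frac43\Big(\frac{2\Delta}{\alpha N}+\|\mathbf e^t\|_T^2+\eta Z^2\Big).
\end{equation}

\emph{Gradient error.}
By \eqref{eq:basic},
\[
\mathbf e^t=\by^t_\perp+\bJ(\bm\nu^t-\nabla\mathbf f(\bx^t))+\mathbf r^t,\qquad
r_i^t=\frac1n\sum_j\big[\nabla f_j(x_j^t)-\nabla f_j(x_i^t)\big].
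\]
The first two terms are orthogonal, and $\|\mathbf r^t\|^2\leqslant\frac{L^2}n\sum_{i,j}\|x_i^t-x_j^t\|^2=2L^2\|\bx^t_\perp\|^2$ by \eqref{eq:pairs}.
With $(a+b)^2\leqslant\frac32a^2+3b^2$ and \eqref{eq:xperp}, we get $\|\mathbf e^t\|_T^2\leqslant\frac32(Y^2+E^2)+6\ell^2Z^2$.
Now \eqref{eq:telescoped} and \eqref{eq:xperp} give
\[
S+D^2\leqslant\frac{8\Delta}{3\alpha N}+3E^2+2Y^2+\Big(9\ell^2+\frac43\eta\Big)Z^2 .
\]
The last coefficient is at most $2\eta$, because $\ell\leqslant\eta\leqslant1/16$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:momentum}}
\begin{IEEEproof}
Recall that $\bg^t=\bg^0$ for $t<0$.
Unrolling \eqref{eq:alg} gives $\bm\nu^t=\sum_{k\geqslant0}\pi_k\bg^{t-k}$ for every integer $t$, where
\[
(\pi_k)=\theta\,(1,\gamma,\gamma^2,\ldots)\quad\text{(Polyak)},\qquad
(\pi_k)=\theta\,(1+\gamma,\gamma^2,\gamma^3,\ldots)\quad\text{(Nesterov)}.
\]
We use only the following properties, which the two sequences share:
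\[
\sum_k\pi_k=1,\qquad 2\theta\geqslant\pi_0\geqslant\pi_1\geqslant\cdots\geqslant0,\qquad \sum_{j\geqslant k}\pi_j\leqslant\gamma^k .
\]
Summing the last one over $k\geqslant1$ gives $\sum_kk\pi_k\leqslant1/\theta$.

Split $\bg^t=\bu^t+\bm\zeta^t$, where $\bu^t=\nabla\mathbf f(\bx^t)$.
By Assumption \ref{ass:noise}, $\bm\zeta^0,\bm\zeta^1,\ldots$ are martingale differences with $\mathbb E\|\bm\zeta^t\|^2\leqslant n\sigma^2/B$ and $\mathbb E\|\bJ\bm\zeta^t\|^2\leqslant\sigma^2/B$.
To control $\bu^t$, write
\[
\bx^t-\bx^{t-k}=\sum_{j=0}^{k-1}\bJ(\bx^{t-j}-\bx^{t-j-1})+\bx^t_\perp-\bx^{t-k}_\perp .
\]
By \eqref{eq:basic}, $\|\bJ(\bx^t-\bx^{t-1})\|_T\leqslant\alpha D$.
Hence smoothness, \eqref{eq:delay}, and \eqref{eq:xperp} give
\begin{equation}\label{eq:drift}
\|\bu^t-\bu^{t-k}\|_T\leqslant\ell(kD+2Z).
\end{equation}

For the first bound,
\[
\bJ(\bm\nu^t-\bu^t)=\sum_k\pi_k\bJ(\bu^{t-k}-\bu^t)+\sum_k\pi_k\bJ\bm\zeta^{t-k}.
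\]
By \eqref{eq:drift}, the first sum has norm at most $\ell(D/\theta+2Z)$.
The second combines the uncorrelated vectors $\bJ\bm\zeta^t,\ldots,\bJ\bm\zeta^1,\bJ\bm\zeta^0$ with coefficients $\pi_0,\ldots,\pi_{t-1},\sum_{j\geqslant t}\pi_j$.
The squares of these coefficients add up to at most $2\theta+\gamma^t$.
Its squared norm is therefore at most $\frac1{nN}\sum_{t=0}^T(2\theta+\gamma^t)\sigma^2/B\leqslant\sigma_1^2$.

For the second bound, set $\pi_{-1}=0$. Then
\[
\bm\nu^t-\bm\nu^{t-1}=\sum_k\pi_k(\bu^{t-k}-\bu^{t-k-1})+\sum_k(\pi_k-\pi_{k-1})\bm\zeta^{t-k}.
\]
By \eqref{eq:delay} and \eqref{eq:drift}, the first sum has norm at most $\ell(D+2Z)$.
Monotonicity gives $\sum_k|\pi_k-\pi_{k-1}|=2\pi_0\leqslant4\theta$.
Since $\|\bm\zeta^{t-k}\|_T\leqslant\sigma/\sqrt B$, the second sum has norm at most $\sigma_2$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:consensus}}
\begin{IEEEproof}
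By \eqref{eq:pairs} and \eqref{eq:lip}, $p\|\bz^t_\perp\|\leqslant\|\bx^t_\perp-\alpha\by^t_\perp\|$.
Together with \eqref{eq:basic} and the update of $\by^t$, this gives
\[
p\|\bz^t_\perp\|\leqslant\lambda_{t-1}\|\bz^{t-1}_\perp\|+\alpha\|\by^t_\perp\|,\qquad
\|\by^t_\perp\|\leqslant\lambda_{t-1}\|\by^{t-1}_\perp\|+\|\bm\nu^t-\bm\nu^{t-1}\| .
\]
Both have the form $p_ja_t\leqslant\lambda_{t-1}a_{t-1}+b_t$ for all integers $t$, where $a_t,b_t\geqslant0$ vanish for $t\leqslant0$.
Any $T_0$ consecutive factors $\lambda_t$ have product $\lambda$.
Since $p_j,\lambda_t\leqslant1$, applying the recursion $T_0$ times yields
\[
p_j^{T_0}a_t\leqslant\lambda a_{t-T_0}+\sum_{k=0}^{T_0-1}b_{t-k}.
\]
By \eqref{eq:delay}, $p_j^{T_0}\|a_t\|_T\leqslant\lambda\|a_t\|_T+T_0\|b_t\|_T$.
That is, $\|a_t\|_T\leqslant C_j\|b_t\|_T$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:sharp}}
\begin{IEEEproof}
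Lemmas \ref{lem:momentum} and \ref{lem:consensus} give $Y\leqslant C_2(\ell D+2\ell C_1Y+\sigma_2)$.
Square this using $(a+b+c)^2\leqslant3(a^2+b^2+c^2)$.
The coefficient of $Y^2$ on the right is $12(\ell C_1C_2)^2\leqslant1/2$, so
\[
Y^2\leqslant6C_2^2(\ell^2D^2+\sigma_2^2).
\]
Square the bound on $E$ in the same way.
Since $\ell\leqslant\theta/24\leqslant1/24$ and $\ell\leqslant\eta$,
\[
3E^2\leqslant\frac{9\ell^2}{\theta^2}D^2+36\ell^2Z^2+9\sigma_1^2\leqslant\frac{D^2}{64}+2\eta Z^2+9\sigma_1^2 .
\]
Insert these two bounds and $Z\leqslant C_1Y$ into Proposition \ref{prop:descent}:
\[
S+\frac{63}{64}D^2\leqslant\frac{3\Delta}{\alpha N}+9\sigma_1^2+2(1+2\eta C_1^2)Y^2
\leqslant\frac{3\Delta}{\alpha N}+9\sigma_1^2+K\sigma_2^2+K\ell^2D^2 .
\]
As $C_1\geqslant1$ and $\eta\leqslant1/16$, we have $K\ell^2\leqslant\frac{27}2(\ell C_1C_2)^2\leqslant\frac9{16}$.
The terms in $D^2$ can thus be dropped, and what remains is \eqref{eq:sharp}.
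\end{IEEEproof}

\section{Proof of Theorem \ref{thm:original}}
\begin{IEEEproof}
The hypothesis $\alpha\beta\rho<1-\lambda^{1/(2T_0)}$ gives $p_j^2>\lambda^{1/T_0}$.
Hence $\delta_j>0$ and $p_j^{T_0}\geqslant p_j^{2T_0}>\lambda$.
Moreover,
\[
T_0\delta_j\leqslant(1-\lambda)\big(p_j^{2T_0}-\lambda\big)=\big(p_j^{T_0}-\lambda\big)^2-\lambda\big(1-p_j^{T_0}\big)^2 .
\]
For $\lambda=0$, the inequality is immediate from the definition of $\delta_j$.
For $\lambda>0$, it follows from $T_0b^{T_0}(a-b)\leqslant a^{T_0}-b^{T_0}$, valid for $0\leqslant b\leqslant a\leqslant1$, with $a=p_j^2$ and $b=\lambda^{1/T_0}$.
Consequently,
\begin{equation}\label{eq:compare}
C_j^2\leqslant T_0/\delta_j,\qquad j=1,2 .
\end{equation}

The second entry in \eqref{eq:stepsize} says $24\ell\leqslant\theta$, and so $\eta\leqslant\frac1{24}+\frac1{48}=\frac1{16}$.
The third entry gives $24\ell^2T_0^2\leqslant\delta_1\delta_2$.
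Thus the denominator of $M$ is positive, and $24(\ell C_1C_2)^2\leqslant1$ by \eqref{eq:compare}.
All the conditions \eqref{eq:conditions} hold.
Finally,
\[
K\leqslant C_2^2\Big(12+\frac32C_1^2\Big)\leqslant C_2^2(11+6C_1^2)\leqslant\frac{T_0(11\delta_1+6T_0)}{\delta_1\delta_2}\leqslant M .
\]
The four terms of \eqref{eq:sharp} are therefore at most the first, second, fourth, and fifth terms of \eqref{eq:original}, and the third term of \eqref{eq:original} is nonnegative.
\end{IEEEproof}

\section{Proof of Corollary \ref{cor:rate}}
\begin{IEEEproof}
Here $24\ell=\theta$, and the bound on $N$ gives $\eta\leqslant1/(24C_2^2)$, where $C_2=T_0/(1-\lambda)$.
By Bernoulli's inequality, $p^{T_0}-\lambda\geqslant1-\lambda-T_0\eta\geqslant(1-\lambda)/2$, so $C_1\leqslant2C_2$.
Then $\ell C_1C_2\leqslant2\eta C_2^2\leqslant1/12$.
Hence \eqref{eq:conditions} holds and $K\leqslant16C_2^2$.
Substituting $\theta=\sqrt{n/N}$ into \eqref{eq:sharp} and using $9/n+18\leqslant27$ completes the proof.
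\end{IEEEproof}

\end{document}
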